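# Exact Posterior Sampling by Iterate Averaging, with a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandt, Hoffman and Blei (2017) proposed averaging the iterates of constant-rate stochastic gradient descent (SGD) to obtain one approximate posterior sample per pass through the data. Their sampler needs the number $n$ of minibatches in a pass to be much larger than the condition number $\kappa$ of the posterior. Working in their model, but in discrete time, we determine how far this can be improved. (1) No averaging window makes constant SGD exact, and relative error $\delta$ requires a window of length $\Omega(\kappa/\sqrt\delta)$. (2) With ordinary Langevin noise added, one particular exponential moving average of the iterates has exactly the posterior as its stationary distribution. This holds for every Hessian and every stable learning rate, and no matrix is estimated. (3) With momentum, this sampler needs at most $n+24\sqrt\kappa$ steps per effective sample. (4) Every algorithm needs $\Omega(Mn+\min\{D,M\sqrt\kappa\})$ gradient calls to match $M$ independent samples in dimension $D$, for $M$ above an absolute constant. This is tight once $M$ exceeds a logarithm of the problem parameters. The second term is a direct-sum bound for Gaussian sampling that also holds with exact gradients.

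**Keywords:** iterate averaging, stochastic gradient MCMC, oracle complexity, effective sample size, Wishart matrices

## 1. Introduction

Near the mode of a well-specified model, the covariance of a single-example gradient approximately equals the Hessian $A$ of the loss. Mandt et al. (2017, Section 6.2) turned this fact into a sampler. With $N$ observations and minibatches of size $S$, they average $n=N/S$ consecutive iterates of constant SGD. The covariance of the average is then close to the posterior covariance $(NA)^{-1}$. This Iterate Averaging Stochastic Gradient sampler (IASG) captures a full covariance matrix while storing only vectors. They also argued that no black-box method can produce more than one sample per pass.

IASG is biased, however. Its relative error in the flattest direction is of order $\min\{1,\kappa/n\}$. For example, take $n=1000$, $\kappa=10^4$ and learning rate $1/\lambda_{\max}(A)$. Their covariance formula then gives only about 5% of the posterior variance in that direction. The remedy they suggest is a preconditioner close to $A^{-1}$, which amounts to knowing the answer in advance. Two questions follow.

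- Can averaging be made exact without knowledge of the Hessian?
- How much of the dependence on $\kappa$ is unavoidable, even for an algorithm that learns about the Hessian while it samples?

We answer both. Our contributions are as follows.

1. We show that better weights cannot repair IASG. Every window gives flat directions too little variance relative to sharp ones, and we find the optimal order of this error.

2. We construct an exact sampler. It runs stochastic gradient Langevin dynamics with no correction for minibatch noise, which inflates the variance by a different factor in each eigendirection. An exponential moving average also shrinks the variance by a different factor in each eigendirection. For one decay rate, independent of $A$, the two factors cancel in all directions at once.

3. We prove that this sampler delivers an effective sample of every square-integrable function each $n+24\sqrt\kappa$ steps. In the example above, that is one sample per 3.4 passes, with no bias.

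4. We prove a matching lower bound for all adaptive randomized algorithms. The cost $\sqrt\kappa$ must be paid again for each sample, until the total is large enough to read off the entire Hessian.

Thus, in high dimension, a bounded number of passes per sample is possible exactly when $S=O(N/\sqrt\kappa)$. IASG requires $S\ll N/\kappa$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats averaging windows, Section 5 the exact sampler, and Section 6 the general lower bound. Section 7 relaxes the noise assumptions.

## 2. Related Work

*Iterate averaging.* Polyak and Juditsky (1992) established the asymptotic optimality of averaging. Negrea et al. (2022) gave rigorous scaling limits for the setting of Mandt et al., and stressed that finite-window corrections matter over a single pass. Suvorikova et al. (2026) study finite-window errors with momentum. Belomestny et al. (2026) prove lower bounds on Gaussian approximation under decreasing learning rates. Liu et al. (2021) compute discrete-time stationary covariances, and Block and Zhang (2025) study moving averages as estimators of the optimum. We know of no earlier averaging rule that is exact for all Hessians.

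*Correcting for gradient noise.* Our underlying chain is that of Welling and Teh (2011) or, with momentum, Chen et al. (2014). Its inflated variance is well documented (Brosse et al., 2018). Existing corrections use the noise covariance (Ahn et al., 2012; Vollmer et al., 2016) or adapt a friction to it (Ding et al., 2014). The closest result is by Matthews and Weare (2018), whose integrator is exact for Gaussian targets and Gaussian noise when given the noise covariance. In our setting that matrix is the unknown Hessian. We borrow the midpoint device that removes discretization bias from Leimkuhler and Matthews (2013).

*Lower bounds for sampling.* Johndrow et al. (2020), Chatterji et al. (2022), Chen et al. (2026) and Ou and Wang (2026) quantify the cost of subsampling or gradient noise. With exact gradients, Chewi et al. (2023) show that one Gaussian draw costs $\Omega(\min\{D,\sqrt\kappa\})$ queries. They and Zhou and Suzuki (2026) also obtain additional logarithmic factors. Bounds for one draw leave open that later draws are much cheaper. Our bound grows linearly in the number of draws, up to the ceiling $D$.

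*Matrix-vector queries.* The use of a Wishart matrix whose unexplored corner is again Wishart is due to Braverman et al. (2020). Our Lemma 4 is a two-sided version of that idea; compare the hidden Gaussian theorem of Dereziński et al. (2026). Simchowitz et al. (2018) prove a direct-sum bound for computing eigenvectors in sufficiently high dimension. The new ingredient here is a log-determinant potential that limits how much of an inverse each query can reveal.

## 3. The Quadratic Model in Discrete Time

### 3.1 Problem Setup

Let $\theta\in\mathbb R^D$, and let $n=N/S\ge1$ be the number of gradient calls in one pass. We make two assumptions.

**Assumption 1.** *The loss is $\frac12(\theta-\theta^*)^\top A(\theta-\theta^*)$ with $A\succ0$. The posterior is therefore $p=\mathcal N(\theta^*,(NA)^{-1})$.*

**Assumption 2.** *A gradient call at $\theta$ returns*
$$\hat g(\theta)=A(\theta-\theta^*)+S^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,A),$$
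*with fresh noise on each call.*

*Discussion.* These are the assumptions under which IASG was derived, without the continuous-time approximation. Because the noise is fresh, methods that revisit chosen observations lie outside the model. Rescaling $\theta$ preserves both assumptions, so we may normalize the Hessian. For $\kappa,r\ge1$, define the class of problems
$$\mathcal P=\{(A,\theta^*):\ \kappa^{-1}I\preceq A\preceq I,\ \|\theta^*\|\le r\}.$$

### 3.2 The Cost of $M$ Samples

An algorithm may be adaptive and randomized, with unlimited memory and computation. It outputs estimates of $\mathbb E_p[\theta]$ and $\mathbb E_p[\theta\theta^\top]$. By linearity, these give an estimate $\hat f$ of $\mathbb E_p f$ for every polynomial $f$ of degree at most two.

We say that the algorithm *matches $M$ samples* if, for all such $f$ and all problems in $\mathcal P$,
$$\mathbb E(\hat f-\mathbb E_pf)^2\le \operatorname{Var}_p(f)/M. \tag{1}$$
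The average over $M$ independent posterior draws satisfies (1) with equality. Let $Q(M)$ be the least number of calls with which an algorithm can match $M$ samples.

Throughout, spectral densities are taken with respect to $d\omega/2\pi$ on $[-\pi,\pi]$, and $s=4\sin^2(\omega/2)$.

## 4. Averaging Windows for Constant SGD

Consider stationary constant SGD, $\theta_{t+1}=\theta_t-\epsilon\hat g(\theta_t)$. We output $\sum_{l=0}^{T-1}w_l\theta_{t-l}$, where the weights are arbitrary real numbers that sum to one. IASG uses uniform weights and $T=n$.

For an eigendirection of $A$ with eigenvalue $a$, let $R(a)$ be the variance of the output divided by the posterior variance. An exact sampler has $R\equiv1$.

**Theorem 1 (No window is exact).** *Let $\lambda_{\max}(A)=1$ and $0<\epsilon<2$. For every window, $R(a)$ is strictly increasing in $a$. If $\lambda_{\min}(A)=1/\kappa$ and $\kappa\ge4$, then*
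$$\frac{R(1/\kappa)}{R(1)}\le1-\frac{\kappa^2}{3\kappa^2+700T^2}.$$

**Proof.** Put $x=\epsilon a$. In the given direction, SGD is an autoregression with spectral density $(\epsilon^2a/S)/(x^2+(1-x)s)$. Writing $\hat w(\omega)=\sum_lw_le^{il\omega}$, we get
$$R(a)=n\int\frac{|\hat w(\omega)|^2}{1+\phi(x)s}\,\frac{d\omega}{2\pi},\qquad \phi(x)=\frac{1-x}{x^2}.$$
On $(0,2)$ the function $\phi$ is strictly decreasing and exceeds $-1/4$. This proves the first claim.

For the second, let $h$ be the convolution of $w$ with the sequence $((1-\epsilon)^l)_{l\ge0}$. Let $\nu$ be the probability measure with density $|\hat h|^2/\|h\|^2$. With $\phi_0=\phi(\epsilon/\kappa)$ and $\phi_1=\phi(\epsilon)$,
$$1-\frac{R(1/\kappa)}{R(1)}=\int\frac{(\phi_0-\phi_1)s}{1+\phi_0s}\,d\nu. \tag{2}$$

We show that $\nu$ cannot concentrate near zero. Put $\epsilon'=\min\{\epsilon,1\}\ge\epsilon/2$. The sequence $h$ is geometric with ratio $1-\epsilon$ from index $T-1$ on, so
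$$h_{T-1}^2\le\epsilon(2-\epsilon)\|h\|^2\le2\epsilon'\|h\|^2.$$
For $|\omega|\le\pi/2$ we have $|1-(1-\epsilon)e^{i\omega}|\ge\epsilon'$. Applying Cauchy–Schwarz to the first $T-1$ terms and summing the geometric tail gives
$$|\hat h(\omega)|^2\le(2T+4/\epsilon')\|h\|^2\le(12T/\epsilon)\|h\|^2.$$
Hence at least half of the mass of $\nu$ lies in $|\omega|\ge\pi\epsilon/(24T)$, where $s\ge\epsilon^2/(144T^2)$.

Since $\kappa\ge4$, we have $\phi_0\ge\kappa^2/(2\epsilon^2)$ and $\phi_1\le\phi_0/8$. Thus (2) is at least $\frac7{16}\kappa^2/(\kappa^2+288T^2)$, which implies the claim. ∎

It follows that relative error $\delta\le1/12$ in both directions requires $T\ge\kappa/(53\sqrt\delta)$.

The order $\kappa^2/T^2$ is attained. Take $\epsilon=1$ and $w_l\propto\sin(\pi(l+1)/(T+1))$. Then $\int s\,d\nu=4\sin^2(\pi/(2T+2))$, so (2) is at most $\pi^2\kappa^2/T^2$. A smooth window therefore squares the error of the uniform one, but the barrier $T\gtrsim\kappa$ remains.

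## 5. Iterate Averaging as Exact Inference

We now add isotropic noise and allow momentum, with damping coefficient $\mu\in(0,1]$. Put $m=1-\mu$, and let $\beta\in(0,1)$ solve
$$n(1-\beta)(1-m\beta)=2\mu\beta. \tag{3}$$
On $[0,1]$ the left side decreases to zero and the right side increases from zero, so the root is unique. Without momentum, $\beta=n/(n+2)$, and the average has a memory of about half a pass.

> **Algorithm 1: Exponentially averaged Langevin sampler**
>
> **input:** learning rate $\epsilon$, damping $\mu$, decay $\beta$ from (3).
>
> **for** $t=0,1,2,\dots$, draw $\zeta_t\sim\mathcal N(0,I)$ and set
> $$\begin{aligned}v_{t+1}&=(1-\mu)v_t-\epsilon\hat g(\theta_t)+\sqrt{2\epsilon\mu/N}\,\zeta_t,\\ \theta_{t+1}&=\theta_t+v_{t+1},\\ y_{t+1}&=\beta y_t+(1-\beta)(\theta_t+\theta_{t+1})/2.\end{aligned}$$
> **output:** the samples $y_t$.

The algorithm stores three vectors. The average never feeds back into the chain, so it can also be computed from a recorded run.

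### 5.1 Stationary Distribution

**Theorem 2 (Exactness).** *Let $0<\epsilon\lambda_{\max}(A)<2(2-\mu)$. From any starting point, Algorithm 1 converges to a stationary distribution under which $y_t\sim p$ exactly.*

**Proof.** Shift $\theta^*$ to zero. In an eigenbasis of $A$, the coordinates are driven by independent noise. Fix one with eigenvalue $a$, and put $x=\epsilon a$ and $b=1+m-x$. Then
$$\theta_{t+1}=b\theta_t-m\theta_{t-1}+e_{t+1},$$
where the $e_t$ are independent centered Gaussians with variance
$$\sigma^2=\frac{\epsilon^2a}{S}+\frac{2\epsilon\mu}{N}=\frac\epsilon N(nx+2\mu).$$
The recursion is stable because $|b|<1+m$ and $0\le m<1$. Its stationary solution is a centered Gaussian process, so it remains to compute $\operatorname{Var}y_t$.

By the Yule–Walker equations, the autocovariances of $\theta_t$ satisfy
$$\gamma_0=\frac{(1+m)\sigma^2}{\mu x(1+m+b)},\qquad\gamma_1=\frac{b\gamma_0}{1+m},\qquad\gamma_l=b\gamma_{l-1}-m\gamma_{l-2}\quad(l\ge1).$$
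The midpoints $(\theta_{t-1}+\theta_t)/2$ have autocovariances $\bar\gamma_l=(\gamma_{l-1}+2\gamma_l+\gamma_{l+1})/4$. These obey the same recursion for $l\ge2$, with
$$\bar\gamma_0=\frac{\sigma^2}{2\mu x}=\frac1{Na}\Big(1+\frac{nx}{2\mu}\Big),\qquad\bar\gamma_1=\Big(1-\frac x2\Big)\bar\gamma_0. \tag{4}$$
The recursion gives
$$\sum_{l\ge0}\bar\gamma_l\beta^l=\frac{\bar\gamma_0+(\bar\gamma_1-b\bar\gamma_0)\beta}{1-b\beta+m\beta^2}.$$
Therefore
$$\operatorname{Var}y_t=\frac{1-\beta}{1+\beta}\Big(\bar\gamma_0+2\sum_{l\ge1}\bar\gamma_l\beta^l\Big)=\bar\gamma_0\,\frac{(1-\beta)(1-m\beta)}{(1-\beta)(1-m\beta)+\beta x}.$$
By (3), the last fraction equals $(1+nx/(2\mu))^{-1}$. It cancels the inflation factor in (4) and leaves $1/(Na)$. ∎

*Interpretation.* Seen from the average $y$, the gradient is evaluated at a point that lies ahead along the velocity of $y$. Such a look-ahead produces a friction proportional to the Hessian, as is familiar from Nesterov's method (Shi et al., 2022). The minibatch noise also has covariance proportional to the Hessian. Equation (3) balances this friction against this noise.

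### 5.2 Efficiency

**Theorem 3 (Effective sample size).** *Let $\kappa^{-1}I\preceq A\preceq I$, and run Algorithm 1 in stationarity with $\epsilon=1$ and $\mu=\kappa^{-1/2}$. Put $\tau=n+24\sqrt\kappa$. For every $f\in L^2(p)$ and $T\ge1$,*
$$\mathbb E\Big(\frac1T\sum_{t=1}^Tf(y_t)-\mathbb E_pf\Big)^2\le\frac\tau T\operatorname{Var}_pf.$$

**Proof.** We first bound the spectral density of one standardized eigencoordinate of $y_t$. Here $x=a\in[1/\kappa,1]$. The density is $\psi=x(nx+2\mu)G/P$, where
$$G=\frac{(1-\beta)^2(1-s/4)}{(1-\beta)^2+\beta s},\qquad P=|1-be^{i\omega}+me^{2i\omega}|^2=\Big(x-\frac{1+m}2s\Big)^2+\mu^2s\Big(1-\frac s4\Big).$$
We have $x^2\le P+2xs$ and $G\le1-s/4$. Equation (3) gives $n(1-\beta)^2\le2\mu\beta$, and hence $nsG\le2\mu(1-s/4)$. Together these yield
$$\psi\le n+\frac{6\mu x(1-s/4)}P.$$
If $s\le x/2$, then $P\ge x^2/4$, and the last term is at most $24\mu/x\le24\sqrt\kappa$. If $s>x/2$, then $P\ge\mu^2x(1-s/4)/2$, and it is at most $12/\mu=12\sqrt\kappa$. Thus $\psi\le\tau$.

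Now expand $f-\mathbb E_pf=\sum_{\alpha\ne0}f_\alpha H_\alpha$ in orthonormal Hermite polynomials of the standardized eigencoordinates. These coordinates are independent Gaussian processes. If $\rho_i$ denotes their autocorrelations, then
$$\operatorname{Cov}(f(y_0),f(y_l))=\sum_{\alpha\ne0}f_\alpha^2\prod_i\rho_i(l)^{\alpha_i}.$$
The spectral density of each product is a convolution of probability densities bounded by $\tau$, so it too is bounded by $\tau$. The spectral density of $f(y_t)$ is therefore at most $\tau\operatorname{Var}_pf$. Integrating it against $T^{-2}|\sum_{t=1}^Te^{it\omega}|^2$ proves the claim. ∎

## 6. A Lower Bound for All Algorithms

A more elaborate sampler might learn the flat directions as it runs, so that later samples cost less than $\sqrt\kappa$ calls. We show that this cannot help before order $D$ calls have been made.

### 6.1 What Queries Reveal About an Inverse

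Let $X$ be a $d\times d$ matrix of independent standard Gaussians. For $\lambda>0$, define
$$K(X)=\lambda(X^\top X+\lambda I)^{-1},\qquad k=\sqrt{\lambda d}.$$
Up to scale, $K(X)$ will be the posterior covariance. It has order $k$ eigenvalues close to one, and we will see that $o(d)$ queries locate few of the corresponding directions. The first lemma isolates the part of $X$ that remains unseen.

**Lemma 4 (Unexplored corner).** *Suppose an algorithm adaptively requests $j<d$ products of the form $Xv$ or $X^\top u$. There are a $\sigma$-field $\mathcal F$, containing its randomness and all the answers, and $\mathcal F$-measurable $d\times(d-j)$ matrices $U,V$ with orthonormal columns, such that $\tilde X=U^\top XV$ is standard Gaussian and independent of $\mathcal F$. Moreover, $V^\top X^{-1}U=\tilde X^{-1}$ almost surely.*

**Proof.** We use induction on $j$, maintaining also that $X-U\tilde XV^\top$ is $\mathcal F$-measurable. Initially $U=V=I$.

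Given a request $Xv$, rotate the columns of $V$ so that $V^\top v$ is a multiple of $e_1$. Reveal the first column of $\tilde X$, which determines $Xv$. Rotate the columns of $U$ so that this column becomes a positive multiple of $e_1$, and then reveal the first row. By rotational invariance, $\tilde X$ now has the form
$$\begin{pmatrix}\chi&g^\top\\0&X'\end{pmatrix}, \tag{5}$$
where $X'$ is standard Gaussian and independent of everything revealed. The lower right block of the inverse of (5) is $X'^{-1}$. Deleting the first columns of $U$ and $V$ completes the step. A request $X^\top u$ is handled by transposition. ∎

The next lemma is deterministic. It bounds the effect of passing to a corner by the drop in a potential. For a square matrix $Z$, put
$$\Phi(Z)=I-(I+ZZ^\top)^{-1},\qquad\Psi(Z)=\log\det(I+ZZ^\top).$$

**Lemma 5 (Potential inequality).** *For orthogonal projections $\Pi_1,\Pi_2$,*
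$$\|\Phi(Z)-\Phi(\Pi_1Z\Pi_2)\|_F^2\le3\big(\Psi(Z)-\Psi(\Pi_1Z\Pi_2)\big).$$

**Proof.** Define
$$B_0=I+ZZ^\top,\qquad B_1=I+Z\Pi_2Z^\top,\qquad B_2=I+\Pi_1Z\Pi_2Z^\top\Pi_1,$$
and let $\Delta_i=\log\det B_{i-1}-\log\det B_i$.

Since $B_0\succeq B_1\succeq I$, we have $0\preceq B_1^{-1}-B_0^{-1}\preceq I$. With $H=B_1^{-1/2}B_0B_1^{-1/2}\succeq I$,
$$\|B_1^{-1}-B_0^{-1}\|_F^2\le\operatorname{Tr}\big(B_1^{-1}(I-H^{-1})\big)\le\operatorname{Tr}(I-H^{-1})\le\log\det H=\Delta_1.$$

Next, use blocks corresponding to $\ker\Pi_1\oplus\operatorname{range}\Pi_1$, and let $j=\dim\ker\Pi_1$. Let $B$ be the lower right block of $B_1$, and let $\Gamma$ be its Schur complement. Then $B_2=\operatorname{diag}(I,B)$ and $\log\det\Gamma=\Delta_2$.

By block inversion, $E=B_1^{-1}-\operatorname{diag}(0,B^{-1})$ is positive semidefinite of rank $j$, with upper left block $\Gamma^{-1}$. Also $E\preceq B_1^{-1}\preceq I$, so $\operatorname{Tr}E^2\le j$. Hence
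$$\|B_1^{-1}-B_2^{-1}\|_F^2=\operatorname{Tr}E^2-2\operatorname{Tr}\Gamma^{-1}+j\le2\operatorname{Tr}(I-\Gamma^{-1})\le2\Delta_2.$$
The claim follows from $(\sqrt{\Delta_1}+\sqrt{2\Delta_2})^2\le3(\Delta_1+\Delta_2)$. ∎

Note that $K(X)=\Phi(\sqrt\lambda X^{-1})$. Let $F_d=\mathbb E\,\Psi(\sqrt\lambda X^{-1})$ be the expected potential in dimension $d$, with $\lambda$ held fixed. Appendix A proves the following estimates.

**Lemma 6 (Wishart moments).** *For $d\ge3$ and $K=K(X)$,*
$$\mathbb E(\operatorname{Tr}K)^2\le(k+1)^2,\qquad\mathbb E\operatorname{Tr}(K^2)\ge\frac{k-\lambda-5}3,\qquad F_d-F_{d-1}\le\frac{\lambda+k+1}{d-2}.$$

### 6.2 The Lower Bound

**Theorem 7 (Cost of $M$ samples).** *For every $M\ge1$, we have $Q(M)\ge Mn-10$. If $M\ge3000$, $\kappa\ge400^2$ and $D\ge10^4$, then also*
$$Q(M)>\frac1{200}\Big\lfloor\min\Big\{D,\frac{M\sqrt\kappa}{120}\Big\}\Big\rfloor. \tag{6}$$
*Bound (6) holds even if $\theta^*=0$ is known, and it also holds if the gradients are exact.*

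**Proof.** The first bound is a standard rigorous form of the one-sample-per-pass argument. Take $A=I$ and $\theta^*=\vartheta e_1$, where $\vartheta$ has density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$. Each call is equivalent to an independent observation from $\mathcal N(\theta^*,I/S)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the data and prior Fisher informations. After $q$ calls this is $1/(qS+\pi^2)$. Condition (1) requires error at most $1/(MN)$, so $q\ge Mn-\pi^2$.

*The hard problem.* For (6), set
$$d=\lfloor\min\{D,M\sqrt\kappa/120\}\rfloor,\qquad k=\max\{100,4d/\sqrt\kappa\},\qquad\lambda=k^2/d.$$
The hypotheses give
$$d\ge10^4,\qquad100\le k\le M/30,\qquad k\le d/100,\qquad\lambda\le k/100.$$
Let $L=9d+\lambda$, $\theta^*=0$, and
$$A=\operatorname{diag}\big((X^\top X+\lambda I)/L,\ I_{D-d}\big).$$
The event $\|X\|\le3\sqrt d$ has probability at least $1-e^{-d/2}$ (Davidson and Szarek, 2001). On this event the problem lies in $\mathcal P$, because $L/\lambda\le9\kappa/16+1\le\kappa$.

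On the first $d$ coordinates, a gradient call can be simulated as
$$X^\top\big(L^{-1}X\theta+(SL)^{-1/2}z\big)+L^{-1}\lambda\theta+(\lambda/(SL))^{1/2}z',$$
with independent standard Gaussian vectors $z,z'$. This takes one product with $X$ and one with $X^\top$. For exact gradients, omit $z$ and $z'$.

*What an accurate algorithm achieves.* Suppose an algorithm matches $M$ samples with $q\le d/200$ calls. Run it for every $X$, stopping after $q$ calls, with an arbitrary output if none is specified.

The leading block of the posterior second moment is $LK/(N\lambda)$, where $K=K(X)$. Rescale the algorithm's estimate of this block, and project it in Frobenius norm onto the convex set $\{0\preceq\cdot\preceq I\}$. Call the result $\hat K$. The projection does not increase the error, and it ensures $\|\hat K-K\|_F^2\le d$.

For a centered Gaussian with covariance $\Sigma$,
$$\sum_{i,l}\operatorname{Var}(\theta_i\theta_l)=(\operatorname{Tr}\Sigma)^2+\operatorname{Tr}(\Sigma^2)\le2(\operatorname{Tr}\Sigma)^2.$$
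Hence (1) and Lemma 6 imply
$$\mathbb E\|\hat K-K\|_F^2\le\frac{2(k+1)^2}M+de^{-d/2}<0.07k. \tag{7}$$

*What any algorithm misses.* Apply Lemma 4 with $j=2q\le d/100$. Put $\tilde d=d-j$ and $\tilde K=K(\tilde X)$. In Lemma 5, take $Z=\sqrt\lambda X^{-1}$, $\Pi_1=VV^\top$ and $\Pi_2=UU^\top$. Then $\Pi_1Z\Pi_2=\sqrt\lambda V\tilde X^{-1}U^\top$. Summing the increments in Lemma 6 gives
$$\mathbb E\|K-V\tilde KV^\top\|_F^2\le3(F_d-F_{\tilde d})\le\frac{3j(\lambda+k+1)}{\tilde d-1}\le0.04k.$$

The matrices $\hat K$ and $V$ are $\mathcal F$-measurable, while $\tilde K$ is independent of $\mathcal F$. By rotational invariance, $\mathbb E\tilde K$ is a multiple of the identity. A squared error is at least the conditional variance, and $0.99k\le(\lambda\tilde d)^{1/2}\le k$. Therefore
$$\begin{aligned}\mathbb E\|\hat K-V\tilde KV^\top\|_F^2&\ge\mathbb E\operatorname{Tr}(\tilde K^2)-\frac{(\mathbb E\operatorname{Tr}\tilde K)^2}{\tilde d}\\&\ge\frac{0.99k-\lambda-5}3-\frac{(k+1)^2}{0.99d}\ge0.25k.\end{aligned}$$
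The triangle inequality in $L^2$ now yields
$$\mathbb E\|\hat K-K\|_F^2\ge(0.5-0.2)^2k=0.09k, \tag{8}$$
which contradicts (7). ∎

Inequality (8) applies to every estimator built from at most $d/200$ calls. It therefore also limits samplers whose accuracy is measured in total variation.

**Corollary 8 (Direct sum for Gaussian sampling).** *Under the hypotheses of (6), suppose that on every centered problem in $\mathcal P$ an algorithm outputs $M$ vectors whose joint law is within total variation $10^{-5}$ of $p^{\otimes M}$. Then its number of calls exceeds the right side of (6), even with exact gradients.*

**Proof.** Use the same hard problem. Form $\hat K$ from the empirical second moment of the outputs, now projecting onto $\{0\preceq\cdot\preceq I,\ \operatorname{Tr}(\cdot)\le400k\}$. When $\|X\|\le3\sqrt d$, couple the outputs with exact independent draws. We always have $\|\hat K-K\|_F^2\le400k+\operatorname{Tr}K$. Split the expected squared error into three parts.

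- The event that $\|X\|\le3\sqrt d$, $\operatorname{Tr}K\le400k$ and the coupling succeeds contributes at most $2(k+1)^2/M\le0.069k$.
- The event $\operatorname{Tr}K>400k$ contributes at most $2\,\mathbb E(\operatorname{Tr}K)^2/(400k)\le0.006k$.
- The remainder contributes at most $800k(10^{-5}+e^{-d/2})\le0.009k$.

The sum is below $0.09k$, so (8) rules out $q\le d/200$. ∎

### 6.3 Matching Bounds

**Corollary 9 (Oracle complexity).** *There are absolute constants $c_1,c_2>0$ such that, for $M\ge3000$,*
$$Q(M)\ge\max\big\{Mn-10,\ c_1\min\{D,M\sqrt\kappa\}\big\},$$
$$Q(M)\le\min\big\{Mn+D+1,\ (n+24\sqrt\kappa)\big(M+c_2\log(2MDNr\kappa)\big)\big\}.$$
*In particular, if also $M\ge\log(2DNr\kappa)$, then*
$$Q(M)=\Theta\big(Mn+\min\{D,M\sqrt\kappa\}\big).$$

**Proof.** The lower bound follows from Theorem 7. When $\kappa<400^2$ or $D<10^4$, the bound $Q(M)\ge M-10$ already gives the second term. Appendix B proves the two upper bounds. One adds a burn-in to Theorem 3, and the other reads off the Hessian with $D$ calls. ∎

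Algorithm 1 is thus optimal up to a constant factor whenever $D\ge M\sqrt\kappa$ and $M$ is in this range. If $\sqrt\kappa=o(n)$ and $M/\log(2DNr\kappa)\to\infty$, it also attains the optimal leading constant of one pass per sample.

## 7. Beyond Idealized Noise

For a real data set, gradient noise is not Gaussian and depends on $\theta$. Its covariance also differs somewhat from $A$. We show that Algorithm 1 does not amplify these discrepancies, whatever the condition number. We keep Assumption 1 and the stability condition of Theorem 2, and define $\xi_t=\sqrt S\,(\hat g(\theta_t)-A(\theta_t-\theta^*))$.

**Theorem 10 (Robustness).** *Suppose the chain and its noise are stationary with finite second moments. Suppose also that $\xi_t$ has mean zero given the past and that $\zeta_t$ is drawn independently. If $(1-\delta)A\preceq\mathbb E[\xi_t\xi_t^\top]\preceq(1+\delta)A$, then $\mathbb Ey_t=\theta^*$ and*
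$$(1-\delta)(NA)^{-1}\preceq\operatorname{Cov}y_t\preceq(1+\delta)(NA)^{-1}.$$

**Proof.** By stability, $y_t-\theta^*=\sum_{l\ge0}H_le_{t-l}$ for deterministic matrices $H_l$, where
$$e_{t+1}=-\epsilon S^{-1/2}\xi_t+\sqrt{2\epsilon\mu/N}\,\zeta_t.$$
These inputs are centered and uncorrelated, so $\operatorname{Cov}y_t=\sum_lH_l\operatorname{Cov}(e_0)H_l^\top$. This expression is linear and monotone in $\operatorname{Cov}(e_0)$. That covariance lies within factors $1\pm\delta$ of its value in Theorem 2. ∎

As an example, consider Bayesian linear regression with features $u_1,\dots,u_N$, unit observation variance and prior $\mathcal N(0,\alpha^{-1}I)$. Then $A=A_0+(\alpha/N)I$ with $A_0=N^{-1}\sum_iu_iu_i^\top$. Draw actual minibatches with replacement. Since the prior gradient carries no noise, add independent $\mathcal N(0,\alpha I/(NS))$ noise to $\hat g$.

Let $C_*$ be the covariance of a single-example gradient at $\theta^*$, and put
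$$\delta_0=\|A^{-1/2}(C_*-A_0)A^{-1/2}\|,\qquad\eta=\max_i\Big(2u_i^\top(NA)^{-1}u_i+\frac{\epsilon\|u_i\|^2}{\mu S}\Big).$$

**Corollary 11 (Linear regression).** *If $\epsilon\lambda_{\max}(A)\le1$ and $\eta<1$, the chain has a stationary solution to which Theorem 10 applies with $\delta=(\delta_0+\eta)/(1-\eta)$.*

**Proof.** Here $b\ge0$, so $\gamma_0\le2\bar\gamma_0$ in the proof of Theorem 2. By (4), inputs whose covariance is at most $\varrho$ times the ideal one produce a displacement $\theta_t-\theta^*$ with second moment at most $\varrho\Sigma_0$, where
$$\Sigma_0=2(NA)^{-1}+\frac{\epsilon}{\mu S}I.$$

The noise of example $i$ is its value at $\theta^*$ plus $(u_iu_i^\top-A_0)(\theta_t-\theta^*)$. For such a displacement, this additional term has second moment at most
$$\frac\varrho N\sum_i(u_i^\top\Sigma_0u_i)\,u_iu_i^\top\preceq\varrho\eta A.$$
Start from the stationary solution driven by the noise at $\theta^*$, and feed the additional term back repeatedly. The bounds on successive corrections shrink by the factor $\eta$, so the series converges in $L^2$ to a stationary solution.

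Its mean is $\theta^*$, so the cross terms between the two parts of the noise vanish. Hence $\mathbb E[\xi_t\xi_t^\top]\succeq(1-\delta_0)A$. The least $\varrho\ge1$ with $\mathbb E[\xi_t\xi_t^\top]\preceq\varrho A$ satisfies $\varrho\le1+\delta_0+\varrho\eta$, which gives $\varrho\le1+\delta$. ∎

## 8. Conclusions

In the model where iterate averaging was proposed as a sampler, its bias can be removed entirely. Reweighting the iterates of constant SGD does not achieve this, but Langevin noise followed by one exponential average does. With momentum, the requirement $n\gg\kappa$ for one sample per pass becomes $n\gg\sqrt\kappa$. In high dimension, no algorithm improves on this order.

The results have two limits. Exactness relies on a quadratic loss and Gaussian noise with covariance $A$; for other noise we control only the first two moments. Also, our bounds on $Q(M)$ differ by a burn-in logarithm when $M$ is small. The numerical constants have not been optimized.

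## Appendix A. Proof of Lemma 6

Write $W=X^\top X$ and $J=\operatorname{Tr}K$.

*First bound.* Let $X_i^\top$ be row $i$ of $X$. Differentiation gives
$$\frac{\partial(XK)_{il}}{\partial X_{il}}=K_{ll}-\lambda^{-1}\big[(X_i^\top Ke_l)^2+(X_i^\top KX_i)K_{ll}\big].$$
Since $WK=\lambda(I-K)$, the sum over $i,l$ equals $J^2-\operatorname{Tr}(K-K^2)$. Also $\sum_{i,l}X_{il}(XK)_{il}=\lambda(d-J)$. Gaussian integration by parts yields
$$\mathbb EJ^2=\lambda(d-\mathbb EJ)+\mathbb E\operatorname{Tr}(K-K^2)\le k^2+(\mathbb EJ^2)^{1/2}.$$
Thus $(\mathbb EJ^2)^{1/2}\le k+1$.

*Second bound.* Let $z$ be the first column of $X$, and let $Y$ consist of the other columns. By the Schur complement formula,
$$K_{11}=\frac\lambda{\lambda+z^\top\lambda(YY^\top+\lambda I)^{-1}z}.$$
Because $XX^\top-YY^\top$ has rank one, interlacing gives $\operatorname{Tr}\lambda(YY^\top+\lambda I)^{-1}\le J+1$. By symmetry and Jensen's inequality, $\mathbb EJ/d\ge\lambda/(\lambda+\mathbb EJ+1)$. It follows that $\mathbb EJ\ge k-\lambda-1$.

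Replacing $\lambda$ by $\lambda/4$ halves $k$. It changes each eigenvalue $u\in(0,1]$ of $K$ to $u/(4-3u)$, which is at most $u/4+3u^2/4$. Therefore
$$\frac k2-\frac\lambda4-1\le\frac{k+1}4+\frac34\,\mathbb E\operatorname{Tr}(K^2),$$
which is the second bound.

*Third bound.* A left rotation brings $X$ to the form (5) without changing $W$. Here $\chi^2\sim\chi_d^2$, $g\sim\mathcal N(0,I_{d-1})$ and $X'$ are independent. With $W'=X'^\top X'$, the matrix determinant lemma gives
$$\det(W+\lambda I)=\det(W'+\lambda I)\,\big(\chi^2+\lambda+g^\top K(X')g\big).$$
Also $\det W=\chi^2\det W'$. All the logarithms are integrable, since $\det W$ is distributed as a product of chi-square variables. Using $\mathbb E\chi^{-2}=1/(d-2)$ and the first bound in dimension $d-1$, we obtain
$$F_d-F_{d-1}=\mathbb E\log\Big(1+\frac{\lambda+g^\top K(X')g}{\chi^2}\Big)\le\frac{\lambda+k+1}{d-2}.\qquad∎$$

## Appendix B. Upper Bounds in Corollary 9

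Use the standardized coordinate $z=(NA)^{1/2}(\theta-\theta^*)$. A quadratic polynomial of unit posterior variance has the form
$$f=\text{const}+w^\top z+z^\top Bz,\qquad B=B^\top,\qquad\|w\|^2+2\|B\|_F^2=1.$$

*Algorithm 1 from a cold start.* Use the parameters of Theorem 3 and start from $\theta_0=v_0=y_0=0$. Couple the run to a stationary copy driven by the same noise. In each eigendirection, the difference between the two states $(\theta_t,\theta_{t-1},y_t)$ evolves by a $3\times3$ matrix with entries of modulus at most 2.

Since $(1-\sqrt m)^2\le\mu^2\le x\le1$, two eigenvalues of this matrix have modulus $\sqrt m\le1-\mu/2$. The third is $\beta$. If $1-\beta\le\mu$, then $1-m\beta\le2\mu$, and (3) gives $1-\beta\ge1/(n+1)$. So all three eigenvalues have modulus at most $1-1/\tau$. By Schur triangularization, the $t$-th power of the matrix has norm
$$O\big((1+t)^2(1-1/\tau)^t\big)=O\big(\tau^2e^{-t/(2\tau)}\big).$$

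In stationarity, $Na\gamma_0\le2Na\bar\gamma_0\le2+n\sqrt\kappa\le\tau^2$. The standardized difference $\Delta_t$ between the two outputs therefore satisfies
$$(\mathbb E\|\Delta_t\|^4)^{1/4}=O\big(\tau^3r\sqrt{ND}\,e^{-t/(2\tau)}\big).$$
Moreover,
$$|f(z+\Delta)-f(z)|\le\|\Delta\|\,(1+2\|z\|+\|\Delta\|).$$
After $O(\tau\log(2MDNr\kappa))$ steps, the two values of $f$ thus differ by at most $M^{-1/2}-(M+1)^{-1/2}$ in $L^2$. Average over the next $\lceil(M+1)\tau\rceil$ outputs. Theorem 3 and the triangle inequality give (1).

*Reading off the Hessian.* Query at $\ell e_1,\dots,\ell e_D$ and divide the answers by $\ell$. Project the resulting matrix onto $\{\kappa^{-1}I\preceq\cdot\preceq I\}$ to get $\hat A$. As $\ell\to\infty$, $\hat A\to A$ in every $L^q$ norm, uniformly over $\mathcal P$.

Next, average $\lfloor Mn\rfloor+1$ calls at the origin to get $\bar g$. Put $M'=(\lfloor Mn\rfloor+1)/n>M$. Report the mean and second moment
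$$\hat\theta=-\hat A^{-1}\bar g,\qquad\hat\theta\hat\theta^\top+(1-1/M')(N\hat A)^{-1}.$$
If $\hat A=A$, the standardized error $z$ of $\hat\theta$ is $\mathcal N(0,I/M')$. The error in $\hat f$ is then $w^\top z+z^\top Bz-\operatorname{Tr}B/M'$, with mean square
$$\frac{\|w\|^2}{M'}+\frac{2\|B\|_F^2}{M'^2}\le\frac1{M'}<\frac1M.$$
Since $\|\hat A^{-1}\|\le\kappa$, the actual error converges to this one in $L^2$, uniformly over $\mathcal P$ and $f$. Thus (1) holds for a large enough $\ell$, with at most $Mn+D+1$ calls. ∎
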